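\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}

\newcommand{\uC}{\overline C}
\newcommand{\bu}{\mathbf u}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\EE}{\mathbb E}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title[The upper bound of an imprecise RMM copula]{How many copulas generate the upper bound of an imprecise reflected maxmin copula?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{center}
\textbf{Abstract}
\end{center}

\noindent{\small Dol\v{z}an, Kokol Bukov\v{s}ek, Omladi\v{c} and \v{S}kulj state that the upper bound of an $n$-variate imprecise reflected maxmin (RMM) copula is the maximum of finitely many of its members. We show that for every $n\ge3$ it may fail to be the pointwise maximum of any countable set of copulas whatsoever. We then find the exact worst-case order of the number of copulas whose maximum is uniformly within $\eps$ of this bound. If arbitrary copulas may be used, the order is $\eps^{-1/2}$ in every fixed dimension $n\ge3$, but $\eps^{-2}$ when the dimension is unrestricted. If only members may be used, it is $\eps^{-2}$ as soon as there are two max and two min components. With a single min component, $\eps^{-1}$ replaces $\eps^{-2}$ in both statements. The high-dimensional lower bounds already hold for exponential shocks whose rates range over an arbitrarily short interval.}

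\section{Introduction}

Shock models describe the lifetimes of components, each exposed to a shock of its own and to a shock common to all. They go back to Marshall and Olkin \cite{MaOl}, and their copulas to Marshall \cite{Mars}. If the common shock acts through a maximum on $p$ components and through a minimum on $q$ others, one obtains the maxmin copulas \cite{OmRu,DuOmOrRu}. Reflecting the last $q$ variables gives the reflected maxmin (RMM) copulas \cite{KoOm,KoBuKoMoOm}. When the individual shocks are known only up to $p$-boxes, the model yields a set of copulas. Such sets were introduced by Omladi\v{c} and \v{S}kulj \cite{OmSk} in the bivariate case and by Dol\v{z}an, Kokol Bukov\v{s}ek, Omladi\v{c} and \v{S}kulj \cite{DKOS} in general.

A set of copulas is usually summarized by its pointwise bounds \cite{MoMiPeVi}. According to \cite[Theorem 12(ii)]{DKOS}, the lower bound of an imprecise RMM copula is the minimum of $pq$ of its members, and the upper bound $\uC$ is the maximum of $pq$ members. This would reduce an infinite-dimensional model to a short list of precise scenarios. The statement on the lower bound is correct. The one on the upper bound is not, and the purpose of this paper is to determine how much of it can be recovered.

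There are three ways to weaken the statement: allow a longer list, allow copulas from outside the model, and allow a uniform error $\eps$. The first two do not suffice, since in every dimension $n=p+q\ge3$ there is an example in which a continuum of copulas is needed to attain $\uC$. Once an error is allowed, the worst-case length of the list has the following exact orders. By symmetry we assume $p\ge q$, so that $p\ge2$.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
 & $q=1$ & $q\ge2$\\ \hline
members of the model, fixed or unrestricted $n$ & $\eps^{-1}$ & $\eps^{-2}$\\
arbitrary copulas, fixed $n$ & $\eps^{-1/2}$ & $\eps^{-1/2}$\\
arbitrary copulas, unrestricted $n$ & $\eps^{-1}$ & $\eps^{-2}$
\end{tabular}
\end{center}

The last two rows are our main results. For the second row we construct, for every imprecise RMM copula, copulas that lie below $\uC$ and touch it to first order. No smoothness of the generators is needed. The third row says that the advantage of leaving the model disappears in high dimension: no choice of copulas beats a plain grid of members by more than a constant factor.

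The closest earlier work is qualitative. Every bivariate quasi-copula is a supremum of copulas \cite{NeUb}. The lattice-theoretic picture is different for $n\ge3$ \cite{FeNeUb}, where every quasi-copula is a supremum of infima of copulas \cite{OmSt3}. Coherence of pairs of bounds is characterized in \cite{OmSt1,OmSt2}, and representations of quasi-copulas by linear combinations of copulas are studied in \cite{DoKuSt}. We know of no earlier estimate, other than \cite[Theorem 12(ii)]{DKOS}, for the number of copulas needed to generate $\uC$.

Some of our tools are familiar from elsewhere. Rectangles of negative volume serve as obstructions in \cite{DiSaMeKl,OmSt1}. Matching a function by a copula along a monotone path is the idea behind the definition of quasi-copulas \cite{AlNeSc}. Tangency produces the exponent $1/2$ here as it does in the polygonal approximation of convex sets \cite{Dudl}. Finally, controlling an empirical frequency by its first two moments is standard in the theory of exchangeability (cf.\ \cite{DiFr}).

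Section \ref{sec:rev} recalls the model and gives the grid approximation. Section \ref{sec:ex} contains an example that provides all the lower bounds in fixed dimension. The tangent copulas are constructed in Section \ref{sec:tan}, and the high-dimensional lower bound is proved in Section \ref{sec:high}.

\section{Imprecise RMM copulas revisited}\label{sec:rev}

\subsection{Level functions}
An $n$-variate \emph{copula} is a function on $[0,1]^n$ that vanishes when a coordinate is $0$, has uniform margins, and is $n$-increasing, i.e., gives nonnegative volume to every box \cite{DuSe}. We write all formulas for $\bu\in(0,1]^n$ and extend them by zero. Monotonicity is meant in the weak sense, and $x_+=\max\{x,0\}$.

Let $p,q\ge1$, $n=p+q$, $T=\{1,\dots,p\}$ and $S=\{p+1,\dots,n\}$. A \emph{generator} is a function $f\colon[0,1]\to[0,1]$ with $f(0)=f(1)=0$ such that $u+f(u)$ is increasing and $f(u)/u$ is decreasing. The RMM copula with generators $f_1,\dots,f_n$ is
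\[
\Bigl(\min_{i\in T,\,j\in S}\bigl(u_iu_j-f_i(u_i)f_j(u_j)\bigr)\prod_{l\ne i,j}\bigl(u_l+f_l(u_l)\bigr)\Bigr)_+,
\]
see \cite[Theorem 14]{KoBuKoMoOm} and \cite[Section 8]{DKOS}.

As in \cite{DuOmOrRu}, it is convenient to pass to $a(u)=u/(u+f(u))$. Generators then correspond to the functions $a\colon(0,1]\to(0,1]$ with $a(1)=1$ for which both $a(u)$ and $u/a(u)$ are increasing. We call these \emph{level functions}. They are continuous and satisfy $u\le a(u)\le1$. Since $f=(1-a)u/a$, the copula becomes
\begin{equation}\label{eq:rmm}
C_{\mathbf a}(\bu)=\Bigl(\min_{i\in T}a_i(u_i)+\min_{j\in S}a_j(u_j)-1\Bigr)_+\prod_{l=1}^n\frac{u_l}{a_l(u_l)}.
\end{equation}
This expression is symmetric in the roles of $T$ and $S$.

For the stochastic interpretation, let $X_1,\dots,X_n,Z$ be independent with distribution functions $F_1,\dots,F_n,F_Z$. The lifetimes are $\max\{X_i,Z\}$ for $i\in T$ and $\min\{X_j,Z\}$ for $j\in S$. With $\widehat F=1-F$, the level functions satisfy
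\begin{equation}\label{eq:shock}
a_i(F_iF_Z)=F_Z\quad(i\in T),\qquad a_j(\widehat F_j\widehat F_Z)=\widehat F_Z\quad(j\in S)
\end{equation}
wherever their arguments are positive.

\subsection{The imprecise model}
Given level functions $\alpha_l\le\beta_l$, the set
\[
\mathcal C=\{C_{\mathbf a}\colon a_l\text{ is a level function and }\alpha_l\le a_l\le\beta_l\text{ for all }l\}
\]
is an \emph{imprecise RMM copula of type $(p,q)$}. This is the definition of \cite[Section 8]{DKOS}, with $\alpha_l$ corresponding to the upper generator $\overline f_l$ and $\beta_l$ to the lower generator $\underline f_l$. Let $\uC=\sup\mathcal C$. We denote by $N(\mathcal C,\eps)$ the least $N$ for which there are $n$-variate copulas $C_1,\dots,C_N$ with
\[
\bigl|\uC(\bu)-\max_{\nu\le N}C_\nu(\bu)\bigr|\le\eps\quad\text{for all }\bu.
\]
We write $N_0(\mathcal C,\eps)$ for the same number when the $C_\nu$ must belong to $\mathcal C$. Clearly $N\le N_0$. Throughout, $0<\eps\le\frac12$.

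For real $x$ put $a_l^x=\max\{\alpha_l,\min\{x,\beta_l\}\}$. Maxima and minima preserve both monotonicity conditions, so $a_l^x$ is a level function between $\alpha_l$ and $\beta_l$. Let $C^{s,t}\in\mathcal C$ have level functions $a_i^s$ for $i\in T$ and $a_j^t$ for $j\in S$. For a given point $\bu$ define
\[
A(x)=\prod_{i\in T}\frac{u_i}{a_i^x(u_i)},\qquad B(x)=\prod_{j\in S}\frac{u_j}{a_j^x(u_j)},
\]
\[
\Phi(s,t)=(s+t-1)_+A(s)B(t).
\]
The functions $A$ and $B$ take values in $(0,1]$ and are decreasing, Lipschitz and piecewise smooth. Their derivatives will always be left derivatives. For $x>0$ we have
\begin{equation}\label{eq:der}
A'(x)=-\frac{k(x)}{x}A(x),\qquad k(x)=|\{i\in T\colon\alpha_i(u_i)<x\le\beta_i(u_i)\}|,
\end{equation}
and similarly for $B$. Call $(s,t)$ \emph{admissible} for $\bu$ if $0\le s\le\min_T\beta_i(u_i)$ and $0\le t\le\min_S\beta_j(u_j)$.

\begin{lemma}\label{lem:env}
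We have $C^{s,t}(\bu)\ge\Phi(s,t)$ for every admissible pair, and $\uC(\bu)$ is the maximum of $\Phi$ over the admissible pairs. If $q=1$, the maximum is attained with $t=\beta_n(u_n)$.
\end{lemma}

\begin{proof}
For an admissible pair, $a_i^s(u_i)\ge s$ and $a_j^t(u_j)\ge t$, which gives the first claim. Given $C_{\mathbf a}\in\mathcal C$, the pair $s=\min_Ta_i(u_i)$, $t=\min_Sa_j(u_j)$ is admissible. Moreover $a_i(u_i)\ge a_i^s(u_i)$ and $a_j(u_j)\ge a_j^t(u_j)$, so $C_{\mathbf a}(\bu)\le\Phi(s,t)$. The last claim holds because $(s+t-1)_+/\max\{\alpha_n(u_n),t\}$ increases with $t$ when $s\le1$.
\end{proof}

\begin{proposition}\label{prop:grid}
Every imprecise RMM copula satisfies $N_0(\mathcal C,\eps)\le\lceil2/\eps\rceil^2$. If $q=1$, then $N_0(\mathcal C,\eps)\le\lceil1/\eps\rceil$.
\end{proposition}

\begin{proof}
Let $(s,t)$ be a maximizer at $\bu$, and round it down to $s',t'\in\{0,\frac1M,\dots,\frac{M-1}M\}$. The new pair is admissible, and
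\[
C^{s',t'}(\bu)\ge(s'+t'-1)_+A(s)B(t)\ge\uC(\bu)-2/M.
\]
If $q=1$, take $t=\beta_n(u_n)$ and round only $s$. Then $C^{s',1}(\bu)=C^{s',t}(\bu)\ge\uC(\bu)-1/M$.
\end{proof}

\section{An upper bound that is not a countable maximum}\label{sec:ex}

\textbf{Example.} Let $p\ge2$ and $q\ge1$. Let $Z$ be uniform on $[0,1]$, $X_1$ uniform on $[-1,0]$, and $X_{p+1}$ uniform on $[1,2]$. Every other shock is given by the $p$-box whose lower and upper bounds are the uniform distribution functions on $[1,2]$ and on $[-1,0]$. By \eqref{eq:shock}, the resulting imprecise RMM copula $\mathcal E_{p,q}$ has
\[
\alpha_l(u)=u\ \text{ for all }l,\qquad\beta_1(u)=\beta_{p+1}(u)=u,\qquad\beta_l=1\ \text{ otherwise}.
\]
Consider type $(2,1)$ and the point $(\frac12,\frac14,\frac34)$. The two extreme choices $a_2(u)=u$ and $a_2=1$ give the values $0$ and $\frac1{16}$. A shock $X_2$ uniform on $[0,1]$ gives $a_2(u)=\sqrt u$ and the value $\frac18$. Thus the formula for the upper bound in \cite[Theorem 12(ii)]{DKOS} fails.

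For $w,v\in[\frac12,1]$, let $\bu_1(w,v)$ be the point with $u_1=w$, $u_{p+1}=v$, $u_2=\frac12$ and all other coordinates equal to $1$. If $q\ge2$, let $\bu_2(w,v)$ be obtained from it by setting $u_{p+2}=\frac12$. At these points $\Phi$ increases in both variables, as in the proof of Lemma \ref{lem:env}. Hence
\begin{equation}\label{eq:ex}
\uC(\bu_1(w,v))=\frac{w+v-1}{2w},\qquad\uC(\bu_2(w,v))=\frac{w+v-1}{4wv}.
\end{equation}

\begin{theorem}[Properties of $\mathcal E_{p,q}$]\label{thm:ex}
Let $p\ge2$, $q\ge1$ and $e=\min\{q,2\}$.
\begin{enumerate}[(i)]
\item If $\uC$ is the pointwise maximum of a set of copulas, attained at every point, then this set has the cardinality of the continuum.
\item $N(\mathcal E_{p,q},\eps)\ge(32\eps)^{-1/2}$.
\item $N_0(\mathcal E_{p,q},\eps)\ge(288\eps)^{-e}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(i)} and \emph{(ii)}: Put $\mathbf z_w=\bu_1(w,\frac32-w)$ for $w\in[\frac12,1]$. Let $\delta\ge0$, and let $C\le\uC+\delta$ be a copula with $C\ge\uC-\delta$ at $\mathbf z_w$ and $\mathbf z_{w'}$, where $w<w'$. These two points correspond to the vertices of $[w,w']\times[\frac32-w',\frac32-w]$ that enter its volume with a minus sign. The function $C(\bu_1(\cdot,\cdot))$ gives this rectangle nonnegative volume. By \eqref{eq:ex},
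\[
0\le-\frac{(w'-w)^2}{2ww'}+4\delta,\qquad\text{so}\qquad w'-w\le\sqrt{8\delta}.
\]
For $\delta=0$ we see that a copula below $\uC$ agrees with it in at most one of the points $\mathbf z_w$, which proves \emph{(i)}. For $\delta=\eps$ we get $N\sqrt{8\eps}\ge\frac12$, which is \emph{(ii)}.

\emph{(iii)}: Let $w,v\in[\frac23,\frac34]$, let $C_{\mathbf a}$ be a member, and put $x=a_2(\frac12)\in[\frac12,1]$. Its value at $\bu_1(w,v)$ is $(\min\{x,w\}+v-1)/(2x)$. This falls short of $\uC$ by
\[
\frac{(w+v-1)(x-w)}{2wx}\ \text{ if }x\ge w,\qquad\frac{(1-v)(w-x)}{2wx}\ \text{ if }x\le w,
\]
and so by at least $|x-w|/8$.

If $q\ge2$, put $y=a_{p+2}(\frac12)$. The value at $\bu_2(w,v)$ is
\[
\frac{\min\{x,w\}+\min\{y,v\}-1}{4xy},
\]
which as a function of $y$ is largest at $y=v$. The shortfall is therefore at least $|x-w|/(16v)\ge|x-w|/12$. By symmetry it is also at least $|y-v|/12$.

Thus the parameters $w$ (if $e=1$) or $(w,v)$ (if $e=2$) at which one member is within $\eps$ of $\uC$ lie in an $e$-dimensional cube of side $24\eps$. These cubes have to cover a cube of side $\frac1{12}$.
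\end{proof}

\section{Tangent copulas and approximation in fixed dimension}\label{sec:tan}

In this section $\mathcal C$ is an arbitrary imprecise RMM copula. We show that the exponent in Theorem \ref{thm:ex}\emph{(ii)} is the right one.

Think of a pair $(s,t)$ as the interval $[1-t,s]$. The member $C^{s,t}$ is adapted to one interval, and its error is linear in the distance from that interval. We will build copulas adapted to all intervals with a given midpoint $c$, whose error is quadratic in the distance between midpoints.

\subsection{A kernel}
Fix $c\in(0,1)$ and a point $\bu$. Put $g(r)=A(c+r)$ and $h(r)=B(1-c+r)$, and for $r>0$ define
\[
\kappa(c+r)=\bigl(g(r)+2rg'(r)\bigr)h(r),\qquad\kappa(c-r)=g(r)\bigl(h(r)+2rh'(r)\bigr).
\]
These are the two partial derivatives of $\Phi$ at the interval $[c-r,c+r]$.

\begin{lemma}\label{lem:id}
Let $s,t\in[0,1]$ with $s+t>1$, and write $[1-t,s]=[c-r_2,c+r_1]$. If $r_1\ge r_2$, then
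\begin{multline}\label{eq:id}
\Phi(s,t)-\int_{1-t}^s\kappa(z)\,dz\\
=\int_{|r_2|}^{r_1}\Bigl[\bigl(h(r_2)-h(r)\bigr)\bigl(g(r)+2rg'(r)\bigr)-(r-r_2)g'(r)h(r_2)\Bigr]dr.
\end{multline}
If $r_1\le r_2$, the same holds with $(g,r_1)$ and $(h,r_2)$ interchanged. In both cases, if $c_-\le c_+$ are the numbers $c$ and $c'=(s+1-t)/2$ in increasing order, then
\begin{equation}\label{eq:err}
\Phi(s,t)-\int_{1-t}^s\kappa(z)\,dz\le2(c_+-c_-)^2\Bigl(\frac p{c_-}+\frac q{1-c_+}\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
By symmetry assume $r_1\ge r_2$. Since $r_1+r_2>0$, we have $r_1\ge|r_2|$. Regard both sides of \eqref{eq:id} as functions of $r_1\ge|r_2|$, noting that $\Phi(s,t)=(r_1+r_2)g(r_1)h(r_2)$.

Both sides vanish at $r_1=|r_2|$. For $r_2\le0$ this is trivial, and for $r_2>0$ it follows from $\kappa(c+r)+\kappa(c-r)=(2rg(r)h(r))'$. The derivative of the left side at $r_1=r$ is
\[
h(r_2)\bigl(g(r)+(r+r_2)g'(r)\bigr)-h(r)\bigl(g(r)+2rg'(r)\bigr),
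\]
which is the integrand on the right. This proves \eqref{eq:id}.

Next, $r_1-r_2=2(c'-c)$, so $c_-=c$ and $c_+=c'$. Also $t\ge1-c'>0$. In the range of integration, \eqref{eq:der} gives
\[
0\le h(r_2)-h(r)\le\frac qt(r-r_2),\qquad-\frac pc\le g'(r)\le0,\qquad g(r)+2rg'(r)\le1.
\]
The integrand is thus at most $(r-r_2)\bigl(p/c+q/(1-c')\bigr)$. The integral of $r-r_2$ is at most $(r_1-r_2)^2/2=2(c'-c)^2$, and \eqref{eq:err} follows.
\end{proof}

\subsection{The copulas}
The kernel $\kappa$ can be negative. To prevent this we narrow the bounds of the model. For $K\subseteq\{1,\dots,n\}$ put $K_T=K\cap T$, $K_S=K\cap S$ and
\[
s^*=\frac{2c\,|K_T|}{2|K_T|-1}\le2c,\qquad t^*=\frac{2(1-c)|K_S|}{2|K_S|-1}\le2(1-c).
\]
Define level functions $\alpha_l\le\gamma_l\le\beta_l$ by
\[
\gamma_l=a_l^{s^*}\ \ (l\in K_T),\qquad\gamma_l=a_l^{t^*}\ \ (l\in K_S),\qquad\gamma_l=\alpha_l\ \ (l\notin K).
\]
A tilde marks the objects $A,B,\Phi,g,h,\kappa$ formed with $\gamma_l$ in place of $\beta_l$. With $\sigma=\min_T\gamma_i(u_i)$ and $\tau=\min_S\gamma_j(u_j)$, set
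\begin{equation}\label{eq:D}
D_{c,K}(\bu)=\int_0^1\widetilde\kappa(z)\,\one\{1-\tau\le z\le\sigma\}\,dz.
\end{equation}

\begin{theorem}[Properties of the tangent copulas]\label{thm:tan}
For every imprecise RMM copula $\mathcal C$ the following hold.
\begin{enumerate}[(i)]
\item Each $D_{c,K}$ is a copula.
\item $D_{c,K}\le\uC$.
\item For every $c\in(0,1)$, every $\bu$, and every admissible pair with $s+t>1$, there is a set $K$ with $D_{c,K}(\bu)\ge\int_{1-t}^s\kappa(z)\,dz$.
\item $N(\mathcal C,\eps)\le2^n\sqrt{8n/\eps}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(i)}: Call a function of $\bu$ \emph{elementary} if it is a product of nonnegative increasing functions of the single variables $u_l$. Such a function, extended by zero, is $n$-increasing. We show that for every $z\in(0,1)\setminus\{c\}$ the integrand of \eqref{eq:D} is a sum of elementary functions.

By symmetry let $z=c+r$ with $r>0$. The integrand is the product of the elementary function $\widetilde h(r)\one\{1-z\le\tau\}$ and of
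\begin{equation}\label{eq:factor}
\bigl(\widetilde g(r)+2r\widetilde g'(r)\bigr)\one\{z\le\sigma\}
=H\cdot\Bigl(1-\lambda\sum_{i\in T}\one\{\alpha_i(u_i)<z\}\Bigr).
\end{equation}
Here $\lambda=2r/z$, and $H=\widetilde A(z)\one\{z\le\sigma\}$ is elementary. The inequalities $\alpha_i(u_i)<z\le\gamma_i(u_i)$ can hold only if $i\in K_T$ and $z\le s^*$. So for $z>s^*$ the function \eqref{eq:factor} equals $H$. For $z\le s^*$ the definition of $s^*$ gives $\lambda|K_T|\le1$, and \eqref{eq:factor} equals
\[
(1-\lambda|K_T|)H+\lambda\sum_{i\in K_T}H\,\one\{\alpha_i(u_i)\ge z\}.
\]
This is a sum of elementary functions. In particular, \eqref{eq:factor} and the integrand are nonnegative, and $D_{c,K}$ is $n$-increasing.

For the margins, by symmetry let $i\in T$ and $u_l=1$ for all $l\ne i$. Then $\widetilde h=1$, $\tau=1$, $\sigma=\gamma_i(u_i)$ and $\widetilde\Phi(\sigma,1)=u_i$. The function $\widetilde A$ is constant on $[\sigma,\infty)$. It is also constant on $[2c,\infty)$, because $\gamma_i\le\max\{\alpha_i,2c\}$. Apply Lemma \ref{lem:id} to the narrowed model and the pair $(\sigma,1)$, for which $r_1=\sigma-c$ and $r_2=c$. If $r_1\ge r_2$, the integrand in \eqref{eq:id} is $-(r-c)\widetilde g'(r)$ with $r>c$. If $r_1\le r_2$, it is $\widetilde g(r_1)-\widetilde g(r)$ with $r>r_1$. Both vanish, so $D_{c,K}(\bu)=u_i$.

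\emph{(ii)}: If $\sigma+\tau\le1$, then $D_{c,K}(\bu)=0$. Otherwise apply Lemma \ref{lem:id} to the narrowed model and the pair $(\sigma,\tau)$, say with $r_1\ge r_2$. In the range of integration we have $c<c+r<\sigma$, so $\widetilde g+2r\widetilde g'\ge0$ by the proof of \emph{(i)}. As $\widetilde g$ and $\widetilde h$ decrease, the right side of \eqref{eq:id} is nonnegative. Hence
\[
D_{c,K}(\bu)\le\widetilde\Phi(\sigma,\tau)=C_{(\gamma_1,\dots,\gamma_n)}(\bu)\le\uC(\bu).
\]

\emph{(iii)}: On $(0,s]$ we have $k(x)=|\{i\in T\colon\alpha_i(u_i)<x\}|$. So $2k(x)(1-c/x)_+$ is increasing and left continuous there. The set on which it is at most $1$ is an interval $(0,s']$ with $\min\{c,s\}\le s'\le s$. By \eqref{eq:der}, the quantity
\begin{equation}\label{eq:sign}
A(z)+2(z-c)A'(z)=A(z)\bigl(1-2k(z)(1-c/z)\bigr)
\end{equation}
is nonnegative for $c<z\le s'$ and negative for $s'<z\le s$.

Let $K_T=\{i\in T\colon\alpha_i(u_i)<s'\}$. If this set is nonempty, then $2|K_T|(1-c/s')\le1$, that is, $s'\le s^*$. It follows that $\gamma_i(u_i)\ge s'$ for every $i\in T$, whether or not $i\in K_T$. Therefore $\sigma\ge s'$, and $\widetilde A=A$ on $(-\infty,s']$. Define $t'\ge\min\{1-c,t\}$ and $K_S$ symmetrically, so that $\tau\ge t'$. Since $\gamma_l\le\beta_l$, we also have $\widetilde A\ge A$ and $\widetilde B\ge B$ everywhere.

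It now suffices to show that the integrand of \eqref{eq:D} is at least $\kappa(z)$ for $z\in(1-t,s)\setminus\{c\}$. By symmetry let $z>c$. If $z>s'$, then $\kappa(z)<0$ and there is nothing to prove. If $z\le s'$, then $z\le\sigma$ and $1-z<\min\{1-c,t\}\le\tau$, so the indicator equals $1$. The first factors of $\widetilde\kappa(z)$ and $\kappa(z)$ both equal the nonnegative number \eqref{eq:sign}, and $\widetilde B\ge B$. Hence $\widetilde\kappa(z)\ge\kappa(z)$.

\emph{(iv)}: Let $M=\lceil\sqrt{8n/\eps}\,\rceil$ and $\delta=\pi/(2M)$. We use the $2^n(M-1)$ copulas $D_{c,K}$ with $c=\sin^2(\nu\delta)$, $1\le\nu<M$. By \emph{(ii)}, we only need to find, for each $\bu$ with $\uC(\bu)>\eps$, one of them whose value is at least $\uC(\bu)-\eps$.

Let $(s,t)$ be a maximizer at $\bu$ and write $c'=(s+1-t)/2=\sin^2\vartheta$ with $0\le\vartheta\le\frac\pi2$. We have
\[
2\delta^2\le\eps<\uC(\bu)\le s+t-1\le2\min\{c',1-c'\},
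\]
so $\vartheta\in[\delta,\frac\pi2-\delta]$. Choose $1\le\nu<M$ with $|\vartheta-\nu\delta|\le\delta/2$, and let $\vartheta_-\le\vartheta_+$ be these two angles. Since $\vartheta_+\le\frac32\vartheta_-$, concavity gives $\sin\vartheta_+\le\frac32\sin\vartheta_-$. Thus
\[
c_+-c_-=(\sin\vartheta_+-\sin\vartheta_-)(\sin\vartheta_++\sin\vartheta_-)\le\tfrac54\delta\sqrt{c_-}.
\]
The same argument with cosines gives $c_+-c_-\le\frac54\delta\sqrt{1-c_+}$. By \emph{(iii)} and \eqref{eq:err}, some $K$ satisfies
\[
\uC(\bu)-D_{c,K}(\bu)\le\tfrac{25}8n\delta^2\le8n/M^2\le\eps.\qedhere
\]
\end{proof}

\section{The lower bound in high dimension}\label{sec:high}

We now show that Proposition \ref{prop:grid} is optimal in high dimension, even against arbitrary copulas.

Call a pair $(\alpha,\beta)$ of level functions \emph{regular} if $\alpha<\beta$ on $(0,1)$, $\alpha(0+)=0$, and $\alpha$ has a continuous positive derivative on $(0,1)$. Fix two regular pairs $(\alpha_T,\beta_T)$ and $(\alpha_S,\beta_S)$. Let $\mathcal H_{p,q}$ be the imprecise RMM copula whose bounds are the first pair for all $i\in T$ and the second pair for all $j\in S$.

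\medskip
\textbf{Example.} Let $Z$ be exponential with rate $1$. Let every $X_l$ be given by the $p$-box between the exponential distributions with rates $0<\lambda_1<\lambda_2$. By \eqref{eq:shock}, $\alpha_T$ and $\beta_T$ are the inverses of $s\mapsto s(1-(1-s)^\lambda)$ for $\lambda=\lambda_2$ and $\lambda=\lambda_1$ respectively, while
\[
\alpha_S(v)=v^{1/(1+\lambda_1)},\qquad\beta_S(v)=v^{1/(1+\lambda_2)}.
\]
Both pairs are regular and $\beta_S(0+)=0$, however close the two rates are. The pair $\alpha(u)=u$, $\beta=1$ is also regular. Using it for both groups, we obtain the set of all RMM copulas of type $(p,q)$.

\subsection{Test points}
We treat two cases together, indexed by the exponent $e$.

In the case $e=2$, let $p,q>3$ and $m=\min\{p,q\}-3$. Choose $w_0,v_0$ with $\alpha_T(w_0)=\alpha_S(v_0)=\frac35$. Choose $\eta>0$ so small that
\[
\alpha_T(w_0+\eta)\le\min\{\tfrac23,\beta_T(w_0)\},\qquad\alpha_S(v_0+\eta)\le\min\{\tfrac23,\beta_S(v_0)\},
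\]
and put $J=[w_0,w_0+\eta]\times[v_0,v_0+\eta]$. For $x=(w,v)\in J$ and $R\subseteq\{1,\dots,m\}$, let $\bu(x,R)$ be the point with
\[
u_1=u_2=u_3=w,\qquad u_{p+1}=u_{p+2}=u_{p+3}=v,
\]
\[
u_{3+r}=w_0\quad\text{and}\quad u_{p+3+r}=v_0\quad\text{for }r\in R,
\]
and all other coordinates equal to $1$. With $s_0=\alpha_T(w)$ and $t_0=\alpha_S(v)$, put
\[
G(x)=\Bigl(\frac{wv}{s_0t_0}\Bigr)^3(s_0+t_0-1),\qquad\theta(x)=\frac{w_0v_0}{s_0t_0}.
\]

In the case $e=1$, let $p>3$, $q=1$ and $m=p-3$, and assume $\beta_S(0+)=0$. Here $J=[w_0,w_0+\eta]$ and $x=w$. The first $p$ coordinates of $\bu(x,R)$ are as above. The last one is a fixed number $v_1$ with $\beta_S(v_1)=\frac35$. Put
\[
G(x)=\frac{5v_1}3\Bigl(\frac w{s_0}\Bigr)^3\Bigl(s_0-\frac25\Bigr),\qquad\theta(x)=\frac{w_0}{s_0}.
\]

\begin{lemma}\label{lem:geo}
If $x\in J$ and $|R|\le2$, then $\uC(\bu(x,R))=G(x)\theta(x)^{|R|}$.
\end{lemma}

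\begin{proof}
Let $e=2$ and $d=|R|$. The pair $(s_0,t_0)\in[\frac35,\frac23]^2$ is admissible by the choice of $\eta$, and $\Phi(s_0,t_0)=G\theta^d$. We show that it is a maximizer. For an admissible pair,
\[
A(s)=\Bigl(\frac w{\max\{s,s_0\}}\Bigr)^3\Bigl(\frac{w_0}{\max\{s,3/5\}}\Bigr)^d,
\]
and similarly for $B(t)$. Both functions are constant below $\frac35$, so we may assume $s,t\ge\frac35$.

Then $3(s+t-1)\ge s$. For $s>s_0$ this gives
\[
\partial_s\log\Phi=\frac1{s+t-1}-\frac{3+d}s\le0.
\]
The same holds in $t$, so we may also assume $s\le s_0$ and $t\le t_0$. Now $s,t\le\frac23$, whence $2(s+t-1)\le s$ and
\[
\partial_s\log\Phi=\frac1{s+t-1}-\frac ds\ge0.
\]
Again the same holds in $t$, so $(s_0,t_0)$ is a maximizer.

If $e=1$, Lemma \ref{lem:env} lets us take $t=\frac35$, and the argument in the variable $s$ is unchanged.
\end{proof}

The functions $G$ and $\theta$ do not depend on $p$ or $q$. They are positive and continuously differentiable on $J$. Moreover $\theta\le1$, and the partial derivatives of $\theta$ are negative. Hence there is $\mu>0$ with
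\begin{equation}\label{eq:mu}
G(x)\bigl(\theta(x)-\theta(y)\bigr)\ge3\mu\|y-x\|_1\quad\text{for all }x\le y\text{ in }J,
\end{equation}
where the order is componentwise. Keeping $\mu$ fixed, we decrease $\eta$ until each partial derivative of $G$ varies by at most $\mu$ on $J$. Put
\[
\theta_0=\min_J\theta,\qquad\Lambda=1+\frac2\mu\Bigl(\frac7{\theta_0^2}+\frac4\mu\Bigr).
\]

\subsection{Rigidity}
Say that a copula $C$ \emph{serves} $(x,r)$ if $C\ge\uC-\eps$ at the point $\bu(x,\{r\})$.

The three values in Lemma \ref{lem:geo} form a geometric progression, so they leave no room for variance. If $C\le\uC+\eps$ serves $(x,r)$ for many $r$, a certain empirical frequency must be almost constant on an event determined by $x$. This is what rules out the tangency of Section \ref{sec:tan}.

\begin{lemma}\label{lem:rigid}
Let $C\le\uC+\eps$ be any copula and let $x,y\in J$. If $C$ serves both $(x,r)$ and $(y,r)$ for at least $1/\eps$ indices $r$, then $\|x-y\|_1\le\Lambda\eps$.
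\end{lemma}

\begin{proof}
Let $I$ be the set of these indices, and let $\mathbf V$ be a random vector with distribution function $C$. For $z\in J$ define the event $E_z=\{\mathbf V\le\bu(z,\emptyset)\}$. Let $Y_r$ be the indicator of $\{V_{3+r}\le w_0,\ V_{p+3+r}\le v_0\}$, with the second condition omitted if $e=1$. Then
\[
\EE\Bigl[\prod_{r\in R}Y_r;E_z\Bigr]=C(\bu(z,R)),
\]
where $\EE[Y;E]$ stands for $\EE[Y\one_E]$.

Put $\zeta=|I|^{-1}\sum_{r\in I}Y_r$. The diagonal terms contribute at most $1/|I|\le\eps$ to $\zeta^2$. So Lemma \ref{lem:geo} gives, for every $z\in J$,
\begin{equation}\label{eq:mom}
\begin{gathered}
P(E_z)\le G(z)+\eps,\qquad\EE[\zeta;E_z]\le G(z)\theta(z)+\eps,\\
\EE[\zeta^2;E_z]\le G(z)\theta(z)^2+2\eps.
\end{gathered}
\end{equation}
By hypothesis we also have $\EE[\zeta;E_z]\ge G(z)\theta(z)-\eps$ for $z=x$ and $z=y$. Expanding the square, we obtain
\begin{equation}\label{eq:var}
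0\le\EE\bigl[(\zeta-\theta(y))^2;E_y\bigr]\le4\eps+\theta(y)^2\bigl(P(E_y)-G(y)\bigr)\le5\eps.
\end{equation}
In particular $P(E_y)\ge G(y)-4\eps/\theta_0^2$. The same estimates hold at $x$.

Let $\overline x$ and $\underline x$ be the componentwise maximum and minimum of $x$ and $y$. After interchanging $x$ and $y$ if necessary,
\[
\Delta:=\|\overline x-x\|_1\ge\tfrac12\|x-y\|_1.
\]
Consider the event $W=E_y\setminus E_x=E_y\setminus E_{\underline x}$. The margins of $\mathbf V$ are uniform, so $P(W)\le3\Delta$. In the other direction,
\[
P(W)\ge G(y)-G(\underline x)-\frac{5\eps}{\theta_0^2}\ge G(\overline x)-G(x)-\mu\Delta-\frac{5\eps}{\theta_0^2}.
\]
The second inequality holds because $y-\underline x=\overline x-x$ and the partial derivatives of $G$ vary by at most $\mu$.

By \eqref{eq:var}, the Cauchy--Schwarz inequality, and $\theta(\overline x)\le\theta(y)\le1$,
\begin{align*}
\EE[\zeta;W]&\ge\theta(y)P(W)-\sqrt{15\eps\Delta}\\
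&\ge\theta(\overline x)\bigl(G(\overline x)-G(x)\bigr)-\mu\Delta-\frac{5\eps}{\theta_0^2}-\sqrt{15\eps\Delta}.
\end{align*}
On the other hand, $W$ and $E_x$ are disjoint subsets of $E_{\overline x}$. By \eqref{eq:mom} and the hypothesis at $x$,
\[
\EE[\zeta;W]\le G(\overline x)\theta(\overline x)-G(x)\theta(x)+2\eps.
\]
Comparing the two estimates and using \eqref{eq:mu}, we find
\[
3\mu\Delta\le G(x)\bigl(\theta(x)-\theta(\overline x)\bigr)\le\mu\Delta+\frac{7\eps}{\theta_0^2}+\sqrt{15\eps\Delta}.
\]
Since $\sqrt{15\eps\Delta}\le\mu\Delta+4\eps/\mu$, it follows that $2\Delta\le\Lambda\eps$.
\end{proof}

\begin{theorem}[Optimality of the grid in high dimension]\label{thm:high}
There is a constant $c_0>0$, depending only on the two regular pairs, such that for all $0<\eps\le\frac12$:
\begin{enumerate}[(i)]
\item if $p,q\ge\eps^{-5}$, then $N(\mathcal H_{p,q},\eps)\ge c_0\,\eps^{-2}$;
\item if $\beta_S(0+)=0$ and $p\ge\eps^{-3}$, then $N(\mathcal H_{p,1},\eps)\ge c_0\,\eps^{-1}$.
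\end{enumerate}
\end{theorem}

\begin{proof}
Take $e=2$ for \emph{(i)} and $e=1$ for \emph{(ii)}. In both cases
\begin{equation}\label{eq:m}
m\ge\eps^{-2e-1}-3>\tfrac12\eps^{-2e-1}.
\end{equation}
Let $\Gamma\subseteq J$ be a grid of mesh $2\Lambda\eps$ with $M=(\lfloor\eta/(2\Lambda\eps)\rfloor+1)^e$ points. As $\eta\le1\le\Lambda$, we have
\[
\Bigl(\frac\eta{2\Lambda}\Bigr)^e\eps^{-e}\le M\le\eps^{-e}.
\]
It suffices to show that more than $M/2$ copulas are needed.

Suppose that $\max_{\nu\le N}C_\nu$ is uniformly within $\eps$ of $\uC$ and that $N\le M/2$. Every $C_\nu$ is at most $\uC+\eps$, and every pair $(x,r)$ is served by some $C_\nu$. For each $r$, colour each $x\in\Gamma$ by one such index $\nu$.

A colour class of size $b$ contains at least $b-1$ two-element subsets. So each $r$ yields at least $M-N\ge M/2$ monochromatic pairs. By Lemma \ref{lem:rigid}, a given pair of grid points has a given colour for fewer than $1/\eps$ indices $r$. Hence
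\[
\frac{mM}2\le\frac N\eps\binom M2\le\frac{M^3}{4\eps}.
\]
This gives $m\le M^2/(2\eps)\le\frac12\eps^{-2e-1}$, contrary to \eqref{eq:m}.
\end{proof}

\textbf{Remark.} Let $L_n$ be the least constant such that $N(\mathcal C,\eps)\le L_n\eps^{-1/2}$ for all $n$-variate imprecise RMM copulas and all $\eps$. Theorem \ref{thm:tan} gives $L_n\le2^n\sqrt{8n}$. Theorem \ref{thm:high}\emph{(i)}, with $\eps=\lfloor n/2\rfloor^{-1/5}$, shows that $L_n$ grows at least like $n^{3/10}$.

\section{Conclusion}

The upper bound of an imprecise RMM copula need not be a finite or countable maximum of copulas once $n\ge3$ (Theorem \ref{thm:ex}\emph{(i)}). What survives of \cite[Theorem 12(ii)]{DKOS} for this bound is an approximate representation, and its worst-case size is now known up to constants. Let $p\ge q$ and $p\ge2$.

For members of the model, the order is $\eps^{-\min\{q,2\}}$, with absolute constants (Proposition \ref{prop:grid} and Theorem \ref{thm:ex}\emph{(iii)}). For arbitrary copulas in a fixed dimension, it is $\eps^{-1/2}$ (Theorems \ref{thm:ex}\emph{(ii)} and \ref{thm:tan}\emph{(iv)}). For arbitrary copulas and unrestricted dimension, it is $\eps^{-2}$, or $\eps^{-1}$ among the models with $q=1$ (Proposition \ref{prop:grid} and Theorem \ref{thm:high}).

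We leave the following questions open.
\begin{enumerate}
\item At what dimension does the order $\eps^{-2}$ set in? Our results place the transition between the orders $\log(1/\eps)$ and $\eps^{-5}$. In particular, is $L_n$ bounded by a polynomial in $n$?
\item For which bounds $\alpha_l\le\beta_l$ is $\uC$ a finite maximum of copulas?
\item The lower bound of an imprecise RMM copula is a minimum of $pq$ members. How far can this number be reduced if arbitrary copulas are allowed?
\end{enumerate}

\end{document}
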